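\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsthm,amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\A}{\mathbf A}
\newcommand{\Y}{\mathbf Y}
\newcommand{\G}{\mathbf G}
\newcommand{\MP}{\mathbb P}
\newcommand{\ME}{\mathbb E}
\newcommand{\mt}{\mathcal T}
\newcommand{\mth}{\widehat{\mathcal T}}
\newcommand{\mh}{\mathcal H}
\newcommand{\mm}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\con}{co}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Learning Sparse Discrete Latent Bipartite Graphs with Pure Children from Logarithmically Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

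\begin{abstract}
We study how many samples are needed to learn the graph of a discrete bipartite graphical model with $J$ observed variables and an unknown number of dependent latent variables. Gu (2025) identified this graph from the population tensor, for generic parameters, when each latent variable has two pure children, and asked for a finite-sample method. We prove three results, none of which needs genericity. First, among models with a positive latent distribution and two full-rank pure children per latent variable, we give a necessary and sufficient condition for the graph to be identifiable. It can fail, but it holds in every monotone model. Second, when observed variables have at most $d$ parents and edges have strength at least $\eta$, we recover the graph from $e^{O(d)}\eta^{-2}\log J$ samples, in polynomial time for fixed $d$. This assumes well-conditioned pure children, latent conditional probabilities bounded below, and conditional tables that are monotone or have more well-separated columns than a latent variable has states. For binary variables the rate is optimal up to the constant in the exponent. Third, for binary models with well-separated columns whose graph has three triangular blocks in a common order, the optimal sample size is $e^{\Theta(r)}\log J$, where $r$ is a graph parameter that we call the reach. Hence triangular identifiability conditions can require a sample size exponential in the number of latent variables, even at bounded degree.
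\end{abstract}

\section{Introduction}

Many statistical models explain a long vector of categorical observations by a layer of discrete latent variables. Noisy-Or networks relate symptoms to diseases, cognitive diagnostic models relate test answers to skills, and restricted Boltzmann machines (RBMs) relate pixels to hidden features. In each case the bipartite graph between the two layers gives the latent variables their meaning, and one would like to learn it from data.

With $K$ dependent latent variables of $H$ states each, the observed distribution is a mixture of $H^K$ product distributions. The usual identifiability proofs work with matrices of this size, so they say little about what a sample of moderate size can reveal. In this article we show that a sparse graph with two \emph{pure children} per latent variable, that is, two children with no other parent, can be learned under explicit nondegeneracy conditions from a sample whose size does not depend on $K$. We also show that this can fail exponentially under conditions that have been proposed to replace pure children.

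\subsection{Literature and Related Work}

Our starting point is \citet{gu2025unfold}, who recovers $K$ and the graph from ranks of unfoldings of the population tensor, assuming two pure children per latent variable. That method uses marginals of order $2K$, and its proof assumes generic parameters (see Lemma 3 there). The paper leaves open the construction of an estimator and its finite-sample analysis.

In cognitive diagnosis the graph is called the $Q$-matrix. \citet{xu2018} identify it together with the parameters from two pure children and a further condition on the remaining items, for known $K$, and prove consistency in fixed dimension. Necessary and sufficient conditions are known for the conjunctive DINA model \citep{gu2021} and for Boolean factor models \citep{lin2026}. \citet{gu2022bless} treats the case in which every observed variable is pure. \citet{gu2023} prove consistency in growing dimension when the number of items per skill diverges. \citet{kivva2021} read the graph from numbers of mixture components supplied by an oracle, and \citet{chen2024} use tensor ranks. More recently, \citet{lee2025} replaced pure children by two triangular blocks and a third block with no empty column, and \citet{zhang2026} obtained generic identifiability without pure children.

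Finite-sample guarantees are available for latent trees \citep{erdos1999,anandkumar2011}, for locally tree-like latent graphs \citep{anandkumar2013}, and for observed Markov random fields \citep{bresler2013,klivans2017}. Guarantees for bipartite models use additional structure. Examples are Noisy-Or tables with independent latent variables \citep{jernite2013}, anchors supplied by an expert \citep{halpern2015}, and ferromagnetic RBMs, for which \citet{bresler2019} learn the Markov blankets of the observed variables. We know of no earlier guarantee with logarithmic sample size for nonparametric tables, dependent latent variables, and a bounded number of children per latent variable, with the pure children unknown.

\subsection{Our Contributions}

A uniform finite-sample guarantee has to confront the parameters that a generic theorem discards. The obstacle is that two observed variables can depend on several latent variables through one common $H$-valued function. Such a pair passes the rank test for pure children. This happens in practice: in the DINA model it occurs whenever two items require the same set of two or more skills.

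Theorem \ref{thm-id} shows that these functions are the only source of ambiguity among models with a positive latent distribution and two full-rank pure children per latent variable. It lists all graphs compatible with a given distribution. Theorem \ref{thm-main} gives an estimator that uses marginals of order at most $3d+1$, where $d$ bounds the number of parents. Under Assumptions \ref{as-pure}--\ref{as-table} below it needs $e^{O(d)}\eta^{-2}\log J$ samples, and Theorem \ref{thm-lower} gives a matching lower bound for binary variables. The main new ingredient is a rigidity property of monotone maps (Lemma \ref{lem-rigid}), which lets small unfoldings tell a latent variable from a function of several latent variables. Theorem \ref{thm-reach} determines the sample size, up to constants in the exponent, for a class of binary models with triangular graphs in place of pure children.

The first and last steps of our estimator are local, quantitative versions of Propositions 1 and 2 of \citet{gu2025unfold}. Exhaustive search over small subsets follows \citet{bresler2013}. The proof of Theorem \ref{thm-reach} borrows simultaneous diagonalization \citep{leurgans1993} and the stopping sets of coding theory \citep{di2002}.

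Section \ref{sec-model} describes the models, and Section \ref{sec-unfold} introduces the unfoldings. Section \ref{sec-main} presents the results and Section \ref{sec-disc} concludes. The proofs are in the Supplementary Material.

\section{General Model Setup}\label{sec-model}

\subsection{Notations and Background}

Write $[m]=\{1,\ldots,m\}$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for arrays. The $q$th largest singular value of a matrix is $\sigma_q$, taken to be zero if $q$ exceeds either dimension. We write $\sigma_{\min}$ for $\sigma_q$ with $q$ the number of columns. Vectors are ordered coordinatewise.

The observed variables $Y_1,\ldots,Y_J$ take values in $\{0,\ldots,V-1\}$. The latent variables $A_1,\ldots,A_K$ take values in $\mh=\{0,\ldots,H-1\}$. The integers $V\ge H\ge2$ are known, and $K\ge 1$ is not. The graph is a binary $J\times K$ matrix $\G$. Let $\con(j)$ be the set of latent variables joined to $Y_j$, which we call its parents, and let $\con(S)=\bigcup_{j\in S}\con(j)$. The model is
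\[
\MP(\Y=y)=\sum_{a\in\mh^K}\MP(\A=a)\prod_{j=1}^J\MP(Y_j=y_j\mid \A_{\con(j)}=a_{\con(j)}).
\]
The distribution of $\A$ has no prescribed form, so both directed and undirected bipartite models are covered.

Let $\theta_j(a)\in\mathbb R^V$ be the distribution of $Y_j$ given $\A=a$. These vectors are the \emph{columns} of the \emph{table} of $Y_j$. For $L\supseteq\con(S)$, the $V^{|S|}\times H^{|L|}$ matrix $\MP(\Y_S\mid\A_L)$ has columns $\bigotimes_{j\in S}\theta_j(a)$. A table is \emph{monotone} if $\MP(Y_j\ge v\mid\A=a)$ is nondecreasing in $a$ for every $v$. Graphs that differ by a permutation of columns are regarded as equal.

\subsection{Model Assumptions}

Let $d\ge1$ be an integer and let $\delta,\gamma,\eta\in(0,1]$.

\begin{assumption}\label{as-pure}
Each latent variable has two pure children whose $V\times H$ tables satisfy $\sigma_H\ge\gamma$.
\end{assumption}

\begin{assumption}\label{as-edge}
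For each $j$, $|\con(j)|\le d$. If $k\in\con(j)$, then $\|\theta_j(a)-\theta_j(a')\|\ge\eta$ for some $a,a'$ that differ only in coordinate $k$.
\end{assumption}

\begin{assumption}\label{as-latent}
For all $k$ and $a$, $\MP(\A=a)>0$ and $\MP(A_k=a_k\mid\A_{-k}=a_{-k})\ge\delta$.
\end{assumption}

\begin{assumption}\label{as-table}
If $|\con(j)|\ge2$, then the table of $Y_j$ is monotone, or it has $H+1$ columns at pairwise distance at least $\eta$.
\end{assumption}

Assumptions \ref{as-pure} and \ref{as-edge} put numerical margins on the conditions of \citet{gu2025unfold}. We are not told which variables are pure, and a latent variable may have any number of children. Assumption \ref{as-latent} is the unbiasedness condition familiar from structure learning \citep{klivans2017}. It forces $\delta\le1/2$, and by the chain rule it gives
\begin{equation}\label{eq-energy}
\MP(\A_L=a_L\mid\A_{-L})\ge\delta^{|L|}\qquad\text{for every }L\subseteq[K].
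\end{equation}

Let $\mm(d,\delta,\gamma,\eta)$ be the class of models that satisfy all four assumptions. Let $\mm_0$ be the class of models that satisfy Assumptions \ref{as-pure}--\ref{as-latent} for \emph{some} values of the constants. Thus $\mm_0$ asks only for a positive latent distribution, two full-rank pure children per latent variable, and no edge without an effect. It contains dense graphs.

\subsection{Model Examples}

\noindent\textbf{Directed models.} Noisy-Or tables are monotone. So are the tables of the DINA and DINO models and of all-effect diagnostic models under monotonicity constraints. For $V=H=2$, a main-effect table with a strictly increasing link and at least two nonzero weights has at least three distinct columns, whatever the signs of the weights. Assumption \ref{as-latent} holds for any mixture of product distributions whose marginal probabilities are at least $\delta$. This includes latent variables driven by a general ability or by deeper layers.

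\medskip
\noindent\textbf{Undirected models.} Consider a binary RBM with two pure neighbors per hidden unit. Suppose that the bias and weights at each unit have absolute sum at most $W$, and that every nonzero weight has absolute value at least $w$. Since $\MP(A_k\mid\A_{-k})$ is an average of $\MP(A_k\mid\Y)$, we can take $\delta=1/(1+e^W)$. Changing one parent changes $\MP(Y_j=1\mid\A)$ by at least $we^{-W}/4$. Changing two parents in turn, each in the increasing direction, gives three separated columns. So the assumptions hold with $\gamma=\eta=we^{-W}/6$ and $d\le W/w$, for weights of either sign.

\section{Unfoldings of the Empirical Tensor and Technical Preliminaries}\label{sec-unfold}

For disjoint $S,R\subseteq[J]$, the \emph{unfolding} $\mt_{S,R}$ is the $V^{|S|}\times V^{|R|}$ matrix of joint probabilities of $\Y_S$ and $\Y_R$. Its \emph{order} is $|S|+|R|$. The matrix of empirical frequencies from $n$ independent samples is $\mth_{S,R}$. For a set $D=\{(i_1,j_1),\ldots,(i_m,j_m)\}$ of disjoint ordered pairs, we abbreviate
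\[
\mt_D=\mt_{\{i_1,\ldots,i_m\},\{j_1,\ldots,j_m\}}.
\]

Let $e_h$, $h\in\mh$, be the standard basis of $\mathbb R^H$.

\begin{definition}
A surjection $g:\mh^K\to\mh$ is a \emph{twin function} of the model if there are $i\ne j$ and $V\times H$ matrices $P,Q$ of rank $H$ such that
\[
\theta_i(a)=Pe_{g(a)}\quad\text{and}\quad\theta_j(a)=Qe_{g(a)}\qquad\text{for all }a.
\]
A \emph{recoding} is a bijection $(g_1,\ldots,g_K):\mh^K\to\mh^K$ whose components are twin functions. It is \emph{trivial} if each component depends on a single coordinate.
\end{definition}

In $\mm_0$ every coordinate $a\mapsto a_k$ is a twin function. A recoding gives a new model for the same observations, with latent variables $g_1(\A),\ldots,g_K(\A)$. Its graph joins $Y_j$ to the new coordinates on which $\theta_j$ depends.

The following fact guides the estimator. If the pairs in $D$ belong to twin functions $g_1,\ldots,g_m$, then $\rank(\mt_D)$ is the number of values taken by $(g_1(\A),\ldots,g_m(\A))$. Lemma \ref{lem-count} gives a quantitative form.

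\section{Learning the Bipartite Graph via Tensor Unfolding}\label{sec-main}

\subsection{Main Results}

We call the graph of a model \emph{identifiable in $\mm_0$} if all models in $\mm_0$ with the same distribution of $\Y$ have that graph.

\begin{theorem}\label{thm-id}
Fix a model in $\mm_0$. Every model in $\mm_0$ with the same distribution of $\Y$ has the same number of latent variables, and the graphs of these models are exactly the graphs produced by recodings. In particular, the graph is identifiable in $\mm_0$ if and only if every recoding is trivial.
\end{theorem}

\begin{corollary}\label{cor-id}
Consider a model in $\mm_0$ in which each table with at least two parents is monotone or has more than $H$ distinct columns. Then its graph is identifiable in $\mm_0$.
\end{corollary}

We now describe the estimator. Its inputs are the data and $V,H,d,\delta,\gamma,\eta$. Set
\begin{equation}\label{eq-const}
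b=\Big(\frac{\delta\gamma^2}{4H}\Big)^{H},\qquad \rho=\frac{b^4}{12V^2},\qquad \beta=\rho^{2d},\qquad \tau=\beta^{12}\eta .
\end{equation}

\medskip
\noindent\textbf{Step 1 (Collect pairs).} Accept a pair $\{i,j\}$ if
\[
\sigma_H(\mth_{\{i\},\{j\}})\ge\delta\gamma^2/2\quad\text{and}\quad
\sigma_{H+1}(\mth_{\{i,j\},R})\le\tau\ \text{ for all }R\subseteq[J]\setminus\{i,j\}\text{ with }|R|\le2d .
\]
Greedily choose a maximal list of disjoint accepted pairs, and order each pair arbitrarily.

\medskip
\noindent\textbf{Step 2 (Prune).} Go through the list once. Delete the current pair $c$ if some set $D$ of $m$ other pairs still on the list, with $1\le m\le d$, satisfies
\begin{equation}\label{eq-prune}
\sigma_{H^m}(\mth_D)\ge\beta^2\qquad\text{and}\qquad\sigma_{H^m+1}(\mth_{D\cup\{c\}})\le\beta^8 .
\end{equation}
Declare each surviving pair $(i_k,j_k)$ to be two pure children of a latent variable $k$.

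\medskip
\noindent\textbf{Step 3 (Assign parents).} For sets $L\subseteq L'$ of these latent variables and any other observed index $j$, let
\[
\mt(j,L,L')=\mt_{\{i_k:\,k\in L\}\cup\{j\},\ \{j_k:\,k\in L'\}} .
\]
Take as the parent set of $Y_j$ a smallest $L$ with $|L|\le d$ such that $\sigma_{H^{|L|}+1}(\mth(j,L,L'))\le\tau$ for all $L'\supseteq L$ with $|L'|\le2d$. Report failure if there is none.

\medskip
The first inequality in \eqref{eq-prune} says that the functions behind $D$ take all $H^m$ joint values. The second says that they determine the function behind $c$.

\begin{theorem}\label{thm-main}
There is a constant $C=C(V,H)$ such that, for every model in $\mm(d,\delta,\gamma,\eta)$ and every $\alpha\in(0,1)$, Steps 1--3 return $K$ and $\G$ with probability at least $1-\alpha$ whenever
\[
n\ge(\delta\gamma)^{-Cd}\,\frac{\log(J/\alpha)}{\eta^2}.
\]
They use unfoldings of order at most $3d+1$ and $V^{O(d)}nJ^{2d+2}$ arithmetic operations.
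\end{theorem}

Here $K$ may be as large as $J/2$, and the latent distribution has $H^K-1$ free parameters. The estimator never fits them. Indeed, with two pure children the continuous parameters need not be identifiable at all \citep[Proposition 3]{gu2025unfold}. Theorem \ref{thm-main} follows from two deterministic propositions.

\begin{proposition}[Recovering the latent variables]\label{prop-latent}
Let the model be in $\mm(d,\delta,\gamma,\eta)$, and suppose that $\|\mth_{S,R}-\mt_{S,R}\|\le\tau$ for all unfoldings of order at most $3d+1$. Then Step 2 leaves exactly $K$ pairs, one for each latent variable. Each consists of two pure children of that variable, whose tables satisfy $\sigma_H\ge\rho$.
\end{proposition}

\begin{proposition}[Recovering the remaining edges]\label{prop-edge}
Let Assumptions \ref{as-edge} and \ref{as-latent} hold. For each $k$, let $i_k\neq j_k$ index pure children of $A_k$ whose tables satisfy $\sigma_H\ge\rho$, and let $j$ be any other index. If $\con(j)\subseteq L$, then $\rank\mt(j,L,L')\le H^{|L|}$. If $\con(j)\not\subseteq L$ and $L'\supseteq L\cup\con(j)$, then
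\[
\sigma_{H^{|L|}+1}(\mt(j,L,L'))\ge(\delta\rho)^{|L'|}\rho^{|L|}\frac{\eta}{3\sqrt V}.
\]
\end{proposition}

Each factor in the sample size of Theorem \ref{thm-main} is needed.

\begin{theorem}\label{thm-lower}
Let $V=H=2$, $d\ge2$, $\delta\le1/4$, $\eta\le\gamma\le1/4$ and $J\ge\max(4d,32)$. If
\[
n\le(\delta\gamma)^{-(d-1)}\,\frac{\log J}{80\,\eta^2},
\]
then every estimator of $\G$ errs with probability at least $1/2$ on some model in $\mm(d,\delta,\gamma,\eta)$.
\end{theorem}

Because the latent distribution has no prescribed form, the estimator can be iterated.

\begin{corollary}\label{cor-deep}
Let $\A^{(\ell)}\to\cdots\to\A^{(1)}\to\Y$ be a Markov chain of layers of known depth $\ell$, with $H$ states per latent variable. Suppose that each pair of consecutive layers is a model in $\mm(d,\delta,\gamma,\eta)$ all of whose tables are monotone. Then all widths and all $\ell$ graphs can be recovered with probability at least $1-\alpha$ from $C\eta^{-2}\log(J/\alpha)$ samples, in time polynomial in $n$ and $J$ for fixed $d$. Here $C$ depends only on $V,H,d,\delta,\gamma,\ell$.
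\end{corollary}

\subsection{A Toy Example Illustrating the Proof Idea}

Let $V=H=K=2$ and $J=6$. The observed variables are two noisy copies each of $A_1$, of $A_2$, and of $B=g(A_1,A_2)$. For each of the three pairs, the unfolding with that pair as its row group has rank at most two.

Suppose first that $B=A_1+A_2\pmod 2$. Any two of $A_1,A_2,B$ take four joint values and determine the third. So three different graphs give the same distribution, and each has two pure children per latent variable. These models satisfy the stated assumptions of Theorem 1 of \citet{gu2025unfold}. The genericity used in the proof of that theorem therefore cannot be omitted from its statement.

Suppose next that $B=A_1A_2$, as in the DINA model. The test for pure pairs again finds three pairs. But $(A_1,A_2)$ takes four values, while $(A_1,B)$ and $(A_2,B)$ take three each. The three unfoldings $\mt_D$ with $|D|=2$ thus have ranks $4$, $3$ and $3$, and Step 2 deletes only the pair of $B$.

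Both parts of \eqref{eq-prune} matter. If we add two noisy copies of $B'=\max(A_1,A_2)$, then the true latent variable $A_1=B+B'-A_2$ is determined by the other three. It survives because those three do not take all eight joint values. Lemma \ref{lem-rigid} shows that this always happens: monotone functions that take all their joint values can determine a coordinate only if one of them equals it.

\subsection{Sample Size under Triangular Conditions}

We now ask what is lost when pure children are replaced by the triangular structures of \citet{lee2025}. Let $V=H=2$ and write $f_j(a)=\MP(Y_j=1\mid\A=a)$.

\begin{definition}\label{def-reach}
A graph is \emph{triply triangular} if the latent variables can be ordered so that each $k$ has three children, called its \emph{own} children, whose other parents all precede $k$. A set $L\subseteq[K]$ is \emph{closed} if it contains all parents of the own children of its members. The graph has \emph{reach} at most $r$ if, for some such choice, every $\con(j)$ lies in a closed set of size at most $r$.
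\end{definition}

Let $\mathcal N(r,\delta,\eta)$ be the class of binary models that have such a graph, satisfy Assumption \ref{as-latent}, and satisfy
\begin{equation}\label{eq-sep}
|f_j(a)-f_j(a')|\ge\eta\qquad\text{whenever }a_{\con(j)}\ne a'_{\con(j)}.
\end{equation}
If the own children are pure, every set is closed and the reach is the largest number of parents. In general the reach can be much larger, and it is the quantity that governs the sample size.

\begin{theorem}\label{thm-reach}
There are absolute constants $C,c,\eta_0,r_0>0$ such that the following hold.
\begin{itemize}
\item[(a)] Given $r,\delta,\eta$, some estimator recovers $K$ and $\G$ with probability at least $1-\alpha$ on every model in $\mathcal N(r,\delta,\eta)$ from $n\ge(\delta\eta)^{-Cr}\log(J/\alpha)$ samples.
\item[(b)] If $r\ge r_0$, $J\ge6r$ and $n\le e^{cr}\log J$, then every estimator errs with probability at least $1/2$ on some model in $\mathcal N(r,1/3,\eta_0)$. This model has between $r/7$ and $r$ independent latent variables, and every vertex has degree at most $12$.
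\end{itemize}
\end{theorem}

The models in (b) satisfy the graphical and nondegeneracy conditions of \citet{lee2025}, including the subset condition, yet they need $e^{\Omega(K)}$ samples. If two well-conditioned pure children are added to each of their latent variables, Theorem \ref{thm-main} applies and $O(\log J)$ samples suffice.

\section{Discussion}\label{sec-disc}

Pure children are known to be unnecessary for identifiability. Our results show what they contribute statistically. In a sparse graph they allow every edge to be certified by a small unfolding. Under triangular conditions the evidence for a single edge can be spread over a constant fraction of the graph and be exponentially weak.

The results have several limits. Identifiability is asserted within the stated classes, and the estimator is given $H$ and the margins. The constants in \eqref{eq-const} are chosen for a short proof and are far too conservative for numerical work. The estimator in Theorem \ref{thm-reach}(a) is not claimed to be efficient, and the tables in Theorem \ref{thm-reach}(b) are not monotone. It would be interesting to determine the sample size for monotone triangular models, and for two triangular blocks in different orders.

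\begin{thebibliography}{99}\small

\bibitem[Anandkumar et al.(2011)]{anandkumar2011}
Anandkumar, A., Chaudhuri, K., Hsu, D., Kakade, S., Song, L., and Zhang, T. (2011). Spectral methods for learning multivariate latent tree structure. \emph{NeurIPS}.

\bibitem[Anandkumar and Valluvan(2013)]{anandkumar2013}
Anandkumar, A. and Valluvan, R. (2013). Learning loopy graphical models with latent variables: Efficient methods and guarantees. \emph{Ann. Statist.}, 41.

\bibitem[Bresler et al.(2019)]{bresler2019}
Bresler, G., Koehler, F., and Moitra, A. (2019). Learning restricted Boltzmann machines via influence maximization. \emph{STOC}.

\bibitem[Bresler et al.(2013)]{bresler2013}
Bresler, G., Mossel, E., and Sly, A. (2013). Reconstruction of Markov random fields from samples: Some observations and algorithms. \emph{SIAM J. Comput.}, 42.

\bibitem[Chen et al.(2024)]{chen2024}
Chen, Z., Cai, R., Xie, F., et al. (2024). Learning discrete latent variable structures with tensor rank conditions. \emph{NeurIPS}.

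\bibitem[Di et al.(2002)]{di2002}
Di, C., Proietti, D., Telatar, E., Richardson, T., and Urbanke, R. (2002). Finite-length analysis of low-density parity-check codes on the binary erasure channel. \emph{IEEE Trans. Inform. Theory}, 48.

\bibitem[Erd\H{o}s et al.(1999)]{erdos1999}
Erd\H{o}s, P. L., Steel, M., Sz\'ekely, L., and Warnow, T. (1999). A few logs suffice to build (almost) all trees (I). \emph{Random Structures Algorithms}, 14.

\bibitem[Gu(2022)]{gu2022bless}
Gu, Y. (2022). Blessing of dependence: Identifiability and geometry of discrete models with multiple binary latent variables. arXiv:2203.04403.

\bibitem[Gu(2025)]{gu2025unfold}
Gu, Y. (2025). Unfolding tensors to identify the graph in discrete latent bipartite graphical models. arXiv:2501.10897.

\bibitem[Gu and Xu(2021)]{gu2021}
Gu, Y. and Xu, G. (2021). Sufficient and necessary conditions for the identifiability of the $Q$-matrix. \emph{Statist. Sinica}, 31.

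\bibitem[Gu and Xu(2023)]{gu2023}
Gu, Y. and Xu, G. (2023). A joint MLE approach to large-scale structured latent attribute analysis. \emph{J. Amer. Statist. Assoc.}, 118.

\bibitem[Halpern et al.(2015)]{halpern2015}
Halpern, Y., Horng, S., and Sontag, D. (2015). Anchored discrete factor analysis. arXiv:1511.03299.

\bibitem[Hoory et al.(2006)]{hoory2006}
Hoory, S., Linial, N., and Wigderson, A. (2006). Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.}, 43.

\bibitem[Jernite et al.(2013)]{jernite2013}
Jernite, Y., Halpern, Y., and Sontag, D. (2013). Discovering hidden variables in noisy-or networks using quartet tests. \emph{NeurIPS}.

\bibitem[Kivva et al.(2021)]{kivva2021}
Kivva, B., Rajendran, G., Ravikumar, P., and Aragam, B. (2021). Learning latent causal graphs via mixture oracles. \emph{NeurIPS}.

\bibitem[Klivans and Meka(2017)]{klivans2017}
Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. \emph{FOCS}.

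\bibitem[Lee and Gu(2025)]{lee2025}
Lee, S. and Gu, Y. (2025). On theoretical identifiability of discrete latent causal graphical models. arXiv:2505.18410.

\bibitem[Leurgans et al.(1993)]{leurgans1993}
Leurgans, S., Ross, R., and Abel, R. (1993). A decomposition for three-way arrays. \emph{SIAM J. Matrix Anal. Appl.}, 14.

\bibitem[Lin and Xu(2026)]{lin2026}
Lin, M. and Xu, G. (2026). Characterizing identifiability in Boolean factor models. arXiv:2610.02682.

\bibitem[Xu and Shang(2018)]{xu2018}
Xu, G. and Shang, Z. (2018). Identifying latent structures in restricted latent class models. \emph{J. Amer. Statist. Assoc.}, 113.

\bibitem[Zhang et al.(2026)]{zhang2026}
Zhang, W., Wang, Y., and Gu, Y. (2026). Discrete causal representation learning. arXiv:2603.25017.

\end{thebibliography}

\clearpage
\section*{Supplementary Material}
\appendix

Section A proves the main results, and Section B proves the lemmas and corollaries.

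\section{Proofs of the Main Results}

The constants in \eqref{eq-const} satisfy $\rho\le\min\{b,\ \delta\gamma,\ 1/(12V^2)\}$. Hence
\begin{equation}\label{eq-beta}
\beta\le\min\Big\{(\delta\gamma)^{2d},\ \delta^{d+1},\ \rho^{d+1},\ H^{-(d+1)},\ \frac1{2d+3}\Big\}.
\end{equation}
We use throughout that a perturbation $E$ moves each singular value by at most $\|E\|$. We need five lemmas.

\begin{lemma}\label{lem-factor}
Let Assumption \ref{as-latent} hold and let $S,R\subseteq[J]$ be disjoint.
\begin{itemize}
\item[(a)] We have $\rank\mt_{S,R}\le H^{|\con(S)|}$. If $L\supseteq\con(S\cup R)$, then
\[
\sigma_q(\mt_{S,R})\ge\delta^{|L|}\,\sigma_{\min}(\MP(\Y_R\mid\A_L))\,\sigma_q(\MP(\Y_S\mid\A_L)).
\]
\item[(b)] Let $S$ be the disjoint union of $S_1$ and $N$, with $\con(S_1)\subseteq L_1\subseteq L$ and $\con(N)\subseteq L$. Let $Z$ be the block diagonal matrix with blocks $\MP(\Y_N\mid\A_{L_1}=a,\A_{L\setminus L_1})$, one for each $a\in\mh^{L_1}$. Then
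\[
\sigma_q(\MP(\Y_S\mid\A_L))\ge\sigma_{\min}(\MP(\Y_{S_1}\mid\A_{L_1}))\,\sigma_q(Z).
\]
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem-stable}
Let Assumptions \ref{as-pure}--\ref{as-latent} hold, let $0\le\eps\le\rho^3$, and put $\eps'=\eps/\rho$. Suppose that $\sigma_H(\mt_{\{i\},\{j\}})\ge\delta\gamma^2/4$ and that $\sigma_{H+1}(\mt_{\{i,j\},R})\le(\delta\gamma)^{2d}\eps$ whenever $|R|\le2d$.
\begin{itemize}
\item[(a)] There are a surjection $g:\mh^K\to\mh$, depending only on the coordinates in $\con(i)\cap\con(j)$, and $V\times H$ matrices $P,Q$, formed from columns of the tables of $Y_i$ and $Y_j$, such that $\sigma_H(P),\sigma_H(Q)\ge\rho$ and
\[
\|\theta_i(a)-Pe_{g(a)}\|\le\eps',\qquad\|\theta_j(a)-Qe_{g(a)}\|\le\eps'\qquad\text{for all }a.
\]
\item[(b)] Suppose also that Assumption \ref{as-table} holds and $\eps'<\eta/2$. Then the values of $g$ can be relabeled so that $g$ is nondecreasing. If $g$ depends on only one coordinate $k$, then $\con(i)=\con(j)=\{k\}$, $g(a)=a_k$, and the two tables are $P$ and $Q$.
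\end{itemize}
\end{lemma}

\begin{lemma}\label{lem-count}
Let $D$ be a set of $m$ disjoint pairs that satisfy the conclusion of Lemma \ref{lem-stable}(a), with functions $g_1,\ldots,g_m$. Let $\pi_1\ge\pi_2\ge\cdots$ be the probabilities of the $H^m$ possible values of $(g_1(\A),\ldots,g_m(\A))$. Then for $q\le H^m$,
\[
\rho^{2m}\pi_q-2m\eps'\le\sigma_q(\mt_D)\le H^m\pi_q+2m\eps'.
\]
\end{lemma}

\begin{lemma}\label{lem-rigid}
Let Assumption \ref{as-latent} hold, and fix $k\in[K]$ and $1\le m\le d$. Let $g=(g_1,\ldots,g_m):\mh^K\to\mh^m$ be nondecreasing. Suppose that each $g_i$ depends on at most $d$ coordinates and that no $g_i$ is the map $a\mapsto a_k$. If $\MP(g(\A)=z)\ge p>0$ for all $z\in\mh^m$, then at least $H^m+1$ values of $(g(\A),A_k)$ have probability at least $(\delta/H)^{d+1}p$.
\end{lemma}

\begin{lemma}\label{lem-sample}
\begin{itemize}
\item[(a)] Let $J,q\ge2$. If $n\ge4t^{-2}(q\log J+\log(1/\alpha))$, then with probability at least $1-\alpha$ all unfoldings of order at most $q$ satisfy $\|\mth_{S,R}-\mt_{S,R}\|\le t$.
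\item[(b)] Let $J\ge32$. Let $M_0$ be a binary model in which at least $J/2$ observed variables are fair coins without parents. For each such $j$, obtain $M_j$ by setting $f_j=1/2+\phi$, where $\phi$ is a fixed nonconstant function on $\{0,1\}^K$ with $|\phi|\le1/2$. Suppose that $4\,\ME[\ME(\phi(\A)\mid\Y)^2]\le s$ under $M_0$. If $n\le\log J/(5s)$, then every estimator of the graph errs with probability at least $1/2$ under some $M_j$.
\end{itemize}
\end{lemma}

\subsection{Proof of Proposition \ref{prop-latent}}

Since $\tau\le\delta\gamma^2/4$, every accepted pair satisfies the hypotheses of Lemma \ref{lem-stable} with $\eps=2\tau/\beta\le\rho^3$. Here $\eps'\le\beta^{10}\eta<\eta/2$. So each accepted pair has a nondecreasing function $g$ of at most $d$ coordinates. Call the pair \emph{genuine for $k$} if $g(a)=a_k$, and \emph{spurious} if $g$ depends on at least two coordinates.

The two children of $A_k$ in Assumption \ref{as-pure} form an accepted pair. Indeed, their joint table has $\sigma_H\ge\delta\gamma^2$, and every unfolding with them as its row group has rank at most $H$. By maximality, the list contains a pair that includes one of these two children. Its function depends only on $a_k$, so it is genuine for $k$. Thus the list initially has a genuine pair for every $k$.

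In each test \eqref{eq-prune}, the sampling error and the error term of Lemma \ref{lem-count} add up to at most $\tau+2(d+1)\eps'\le\beta^9$.

\emph{The last genuine pair for $k$ is never deleted.} Suppose that $c$ is genuine for $k$, that no pair in $D$ is, and that $D$ passes the first test in \eqref{eq-prune}. By Lemma \ref{lem-count}, every joint value of the functions of $D$ has probability at least $(\beta^2-\beta^9)/H^d\ge\beta^3$. By Lemma \ref{lem-rigid} and \eqref{eq-beta}, at least $H^m+1$ joint values of the functions of $D\cup\{c\}$ have probability at least $\beta^5$. Lemma \ref{lem-count} then gives
\[
\sigma_{H^m+1}(\mth_{D\cup\{c\}})\ge\rho^{2(d+1)}\beta^5-\beta^9\ge\beta^7-\beta^9>\beta^8,
\]
so the second test fails.

\emph{Every other pair is deleted.} Suppose that, when $c$ is examined, it is spurious, or it is genuine for some $k$ that has another genuine pair on the list. Let $D$ consist of one genuine pair other than $c$ for each of the $m\le d$ coordinates on which the function of $c$ depends. Such pairs are on the list by the previous paragraph. By \eqref{eq-energy} and Lemma \ref{lem-count},
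\[
\sigma_{H^m}(\mth_D)\ge\rho^{2d}\delta^d-\beta^9\ge\rho^{3d}-\beta^9\ge\beta^2 .
\]
The functions of $D\cup\{c\}$ take only $H^m$ joint values, so $\sigma_{H^m+1}(\mth_{D\cup\{c\}})\le\beta^9$. Hence $c$ is deleted.

Exactly one genuine pair remains for each $k$. Lemma \ref{lem-stable} gives the claim about its tables. \qed

\subsection{Proof of Proposition \ref{prop-edge}}

The first claim is Lemma \ref{lem-factor}(a). For the second, apply both parts of Lemma \ref{lem-factor} with $N=\{j\}$. The tables of $\{i_k:k\in L\}$ and of $\{j_k:k\in L'\}$ are Kronecker products, so
\[
\sigma_q(\mt(j,L,L'))\ge(\delta\rho)^{|L'|}\rho^{|L|}\sigma_q(Z).
\]
Here $Z$ has $H^{|L|}$ blocks, whose columns are probability vectors in $\mathbb R^V$. Each block therefore has $\sigma_1\ge V^{-1/2}$.

Since $Y_j$ has a parent outside $L$, some block has two columns $x,y$ with $\|x-y\|\ge\eta$. Let $w=sx+ty$ with $s^2+t^2=1$. Summing the entries of $w$ gives $|s+t|\le\sqrt V\|w\|$. From $w=(s+t)y+s(x-y)$ we get $|s|\eta\le2\sqrt V\|w\|$, and the same bound holds for $|t|\eta$. Hence $\|w\|\ge\eta/(3\sqrt V)$, which bounds $\sigma_2$ of that block from below. It follows that $\sigma_{H^{|L|}+1}(Z)\ge\eta/(3\sqrt V)$. \qed

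\subsection{Proof of Theorem \ref{thm-id}}

A recoding gives a model in $\mm_0$ with the same observed distribution. The new latent distribution is positive, and the two variables attached to each twin function become full-rank pure children.

Conversely, let $M,M'\in\mm_0$ have the same observed distribution, with $K$ and $K'$ latent variables. Let $D'$ consist of one pair of full-rank pure children for each latent variable of $M'$. Then $\rank\mt_{D'}=H^{K'}$, while this rank is at most $H^K$ when computed in $M$. By symmetry, $K=K'$.

For each $(i,j)\in D'$, the matrix $\mt_{\{i\},\{j\}}$ has rank $H$ and every $\mt_{\{i,j\},R}$ has rank at most $H$. Apply Lemma \ref{lem-stable}(a) in $M$ with $\eps=0$, $d=K$ and sufficiently small $\delta,\gamma,\eta$. It shows that these pairs belong to twin functions $g_1,\ldots,g_K$ of $M$. By Lemma \ref{lem-count}, $(g_1,\ldots,g_K)$ takes $\rank\mt_{D'}=H^K$ values, so it is a recoding.

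The recoded model and $M'$ have the same pure pairs $D'$. Apply Proposition \ref{prop-edge} to each, with $L'=[K]$ and sufficiently small constants. It determines every other row of either graph from the observed distribution. So the two graphs agree.

Finally, a trivial recoding only permutes the coordinates and relabels their values, which preserves the graph. A nontrivial recoding has a component that depends on at least two coordinates. The two observed variables attached to it have at least two parents before the recoding and one after, so the graph changes. \qed

\subsection{Proof of Theorem \ref{thm-main}}

We have $\tau=\rho^{24d}\eta$. Since $\delta\gamma\le1/2$, we also have $\rho\ge(\delta\gamma)^{C'}$ for some $C'=C'(V,H)$. So for a suitable $C$, Lemma \ref{lem-sample}(a) shows that all unfoldings of order at most $3d+1$ are estimated within $\tau$, with probability at least $1-\alpha$. On this event Proposition \ref{prop-latent} applies.

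Consider Step 3 and a set $L$ with $|L|\le d$. If $L\supseteq\con(j)$, then $L$ passes by Proposition \ref{prop-edge}. Otherwise take $L'=L\cup\con(j)$, which has size at most $2d$. The same proposition bounds the population singular value below by $(\delta\rho)^{2d}\rho^d\eta/(3\sqrt V)\ge\beta^3\eta>2\tau$, so $L$ fails. The smallest set that passes is therefore $\con(j)$.

The three steps examine $O(4^dJ^{2d+2})$ unfoldings, of order at most $\max(2d+2,3d+1)=3d+1$. Each is formed and tested in $V^{O(d)}n$ operations. \qed

\subsection{Proof of Theorem \ref{thm-lower}}

Let $A_1,\ldots,A_d$ be independent with $\MP(A_k=1)=\delta$. Give each of them two pure children with $f(a)=1/2+\gamma(a_k-1/2)$. These tables have $\sigma_2=\gamma$ and edge strength $\sqrt2\gamma\ge\eta$. Let the other $J-2d\ge J/2$ observed variables be fair coins. In Lemma \ref{lem-sample}(b) take
\[
\phi(a)=\eta\,(1+a_d)\prod_{k<d}\psi(a_k),\qquad\psi(1)=1,\quad\psi(0)=-\frac{\delta}{1-\delta}.
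\]
At the all-ones vector, $\phi=2\eta$. Changing $a_d$ gives $\eta$, and changing any other coordinate gives a negative value. Hence every $M_j$ lies in $\mm(d,\delta,\gamma,\eta)$.

Let $U$ be the pair of pure children of $A_k$. Then
\[
\ME[\psi(A_k)\mathbf 1(U=u)]=\delta\{\MP(U=u\mid A_k=1)-\MP(U=u\mid A_k=0)\}.
\]
This is $\pm\delta\gamma$ for $u\in\{(0,0),(1,1)\}$ and zero otherwise. Also $\MP(U=u)\ge9/64$. Therefore
\[
\ME[\ME(\psi(A_k)\mid U)^2]\le\tfrac{128}{9}\delta^2\gamma^2\le\delta\gamma .
\]
By independence across $k$, the lemma applies with $s=16\eta^2(\delta\gamma)^{d-1}$. \qed

\subsection{Proof of Theorem \ref{thm-reach}(a)}

Let $\eps=(\delta\eta)^{C_1r}$ for a large absolute constant $C_1$. We show that two models $M,M'\in\mathcal N(r,\delta,\eta)$ have the same graph if their unfoldings of order at most $8r$ differ by at most $\eps$. The theorem then follows from Lemma \ref{lem-sample}(a): return the graph of any model in the class whose unfoldings of these orders are within $\eps/2$ of the empirical ones.

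Primes refer to $M'$. Call a quantity \emph{large} if it is at least $(\delta\eta)^{O(r)}$, and \emph{small} if its size is at most $\eps(\delta\eta)^{-O(r)}$. The implied constants do not depend on $C_1$. So for sufficiently large $C_1$, no quantity below is both.

Say that $S$ is \emph{triangular on} $L$ if the two sets can be listed as $j_1,\ldots,j_m$ and $k_1,\ldots,k_m$ with $k_s\in\con(j_s)\subseteq\{k_1,\ldots,k_s\}$ for all $s$. In that case
\begin{equation}\label{eq-tri}
\sigma_{\min}(\MP(\Y_S\mid\A_L))\ge(\eta/2)^m .
\end{equation}
This follows by induction from Lemma \ref{lem-factor}(b) with $N=\{j_m\}$. Each block is a $2\times2$ stochastic matrix whose determinant has absolute value at least $\eta$.

\medskip
\noindent\textbf{Step (i): a rank test in $M'$.}
Let $S_1,S_2$ be disjoint and triangular on $L'$ in $M'$, with $|L'|=m\le2r$. Let $N$ consist of one or two further observed indices, each of which has a parent outside $L'$. We claim that there is a set $R$, disjoint from $S_1\cup N$ and of size at most $4r$, with the following properties.
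\begin{itemize}
\item If $|N|=1$, then $\sigma_{2^m+1}(\mt'_{S_1\cup N,R})$ is large.
\item If $|N|=2$ and $|\con'(N)\setminus L'|\ge2$, then $\sigma_{2^{m+1}+1}(\mt'_{S_1\cup N,R})$ is large.
\end{itemize}
Unions of closed sets are closed, so $\con'(N)$ lies in a closed set of $M'$ of size at most $2r$. Let $L''$ be its union with $L'$. Form $R$ by adding to $S_2$ one own child of each member of $L''\setminus L'$, chosen outside $N$. This is possible because there are three own children. The added children are not in $S_1\cup S_2$, since each has a parent outside $L'$. The set $R$ is triangular on $L''$. By Lemma \ref{lem-factor} and \eqref{eq-tri}, it suffices to show that each of the $2^m$ blocks $\MP'(\Y_N\mid\A_{L'}=a,\A_{L''\setminus L'})$ has a large $\sigma_{|N|+1}$.

For $|N|=1$ this follows from \eqref{eq-sep}. For $N=\{i,j\}$, choose distinct $k\in\con'(i)\setminus L'$ and $l\in\con'(j)\setminus L'$. Take any configuration in the block, together with the two obtained by changing coordinate $k$ or coordinate $l$. Let $u$ be any of these three. The other two can be named $v,w$ so that $u_k\ne v_k$ and $u_l\ne w_l$. The function
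\[
(f'_i-f'_i(v))\,(f'_j-f'_j(w))
\]
vanishes at $v$ and $w$, and has absolute value at least $\eta^2$ at $u$. It is a linear functional of the column $\theta'_i\otimes\theta'_j$, of norm at most $2$. So these three columns have $\sigma_3\ge\eta^2/(2\sqrt3)$, which proves the claim.

\medskip
\noindent\textbf{Step (ii): matching the latent variables.}
Write $(k,1),(k,2),(k,3)$ for the own children of $k$ in $M$. Let $L=\{k_1<\cdots<k_m\}$ be closed in $M$, with $m\le2r$. We construct distinct latent variables $k'_1,\ldots,k'_m$ of $M'$ such that
\begin{equation}\label{eq-match}
k'_s\in\con'((k_s,t))\subseteq\{k'_1,\ldots,k'_s\}\qquad(s\le m,\ t=1,2,3).
\end{equation}
Suppose that $L'=\{k'_1,\ldots,k'_{s-1}\}$ has been constructed. Put $S_t=\{(k_1,t),\ldots,(k_{s-1},t)\}$, and let $i,j$ be two own children of $k_s$.

In $M$, the value $\sigma_{2^s}(\mt_{S_1\cup\{i\},S_2\cup\{j\}})$ is large by \eqref{eq-tri}. So in $M'$ both $i$ and $j$ have a parent outside $L'$, since otherwise this unfolding would have rank at most $2^{s-1}$ there. In $M$ we also have $\rank\mt_{S_1\cup\{i,j\},R}\le2^s$ for every $R$. By Step (i), $i$ and $j$ therefore have exactly one parent outside $L'$ in $M'$, and it is the same for both. Applying this to all pairs of own children of $k_s$ defines $k'_s$.

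The variable $k'$ assigned to $k$ does not depend on $L$. To see this, let $L_k$ be the smallest closed set containing $k$. It has size at most $r$, its last element is $k$, and $L_k\subseteq L$. By induction along the order, the other members of $L_k$ receive the same labels from $L_k$ and from $L$. By \eqref{eq-match} for $L_k$, the set $\con'((k,1))$ has just one element besides those labels, so both constructions assign this element to $k$. The map $k\mapsto k'$ is injective, because any two latent variables lie in a closed set of size at most $2r$.

\medskip
\noindent\textbf{Step (iii): matching the edges.}
Fix $j$ and a closed set $L\supseteq\con(j)$ of $M$ with $|L|\le r$. Put $L'=\{k':k\in L\}$ and $S_t=\{(k,t):k\in L\}$. Then $\con'(j)\subseteq L'$. If $j\in S_1\cup S_2$, this is \eqref{eq-match}. Otherwise it follows from Step (i), because $\rank\mt_{S_1\cup\{j\},R}\le2^{|L|}$ in $M$. We may now assume that $L$ is nonempty.

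Let $W=S_1\cup S_2\cup S_3\cup\{j\}$, $B=\MP(\Y_{S_1}\mid\A_L)$ and $B'=\MP'(\Y_{S_1}\mid\A_{L'})$. For $i\in W\setminus(S_1\cup S_2)$, let $T_i$ be the matrix of probabilities $\MP(\Y_{S_1},\Y_{S_2},Y_i=1)$. Then
\[
T_i\,\mt_{S_1,S_2}^{-1}=B\diag(f_i)B^{-1},
\]
and likewise in $M'$. All matrices inverted here have a large $\sigma_{\min}$. So, with $X=B^{-1}B'$, the numbers
\begin{equation}\label{eq-commute}
(f_i(a)-f'_i(a'))\,X_{a,a'}
\end{equation}
are small for all configurations $a$ of $L$ and $a'$ of $L'$.

The columns of $X$ sum to one. Hence each column $a'$ has an entry of absolute value at least $2^{-r}$, say in row $\pi(a')$. By \eqref{eq-commute}, the difference $f_i(\pi(a'))-f'_i(a')$ is small for $i\in W\setminus(S_1\cup S_2)$.

In either model, two distinct configurations are separated by at least $\eta$ on some $i\in S_3$. It follows that $\pi$ is a bijection, that $\pi$ is determined by the tables in $S_3$, and, from \eqref{eq-commute}, that all other entries of $X$ are small. So $X$ differs from a permutation matrix by a small amount. Since $B'=BX$, the difference $f_i(\pi(a'))-f'_i(a')$ is small for $i\in S_1$ as well. Exchanging $S_1$ and $S_2$ gives the same conclusion for $i\in S_2$, with the same $\pi$.

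By \eqref{eq-sep}, for every $i\in W$, two configurations agree on $\con'(i)$ if and only if their images under $\pi$ agree on $\con(i)$. Counting equivalence classes gives $|\con(S)|=|\con'(S)|$ for all $S\subseteq W$. The number $|L|-|\con(S)|$ counts the members of $L$ with no child in $S$. By M\"obius inversion, $L$ and $L'$ therefore have the same multiset of child sets within $W$.

Order $S_1$ as $L$ is ordered. The child set of $k$ is the only one whose first member in $S_1$ is $(k,1)$, and by \eqref{eq-match} the same holds for $k'$. Thus $k$ and $k'$ have the same children in $W$, and $\con'(j)=\{k':k\in\con(j)\}$. This holds for every $j$. Every latent variable of $M'$ has a child, so $k\mapsto k'$ is also surjective, and the graphs agree. \qed

\subsection{Proof of Theorem \ref{thm-reach}(b)}

We use a standard property of random regular bipartite graphs \citep[Theorem 4.16]{hoory2006}. There are constants $\lambda\in(0,1)$ and $m_0$ such that, for every $m\ge m_0$, some $9$-regular bipartite graph with $m$ vertices on each side has the following property: every set of $s\le\lambda m$ left vertices has at least $7s$ neighbors. Such a set sends out $9s$ edges, so at least $2\cdot7s-9s=5s$ right vertices are adjacent to exactly one of its members.

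\medskip
\noindent\textbf{The graph.}
Divide the latent variables into groups $\Lambda_0,\ldots,\Lambda_\ell$ of sizes $m_t=6^tm_0$. Take $\ell$ as large as possible subject to $K\le r$. For $r\ge m_0$ this gives $K\ge r/7$, and also $m_\ell\ge5K/6$.

Each latent variable $k$ has three own children $(k,1),(k,2),(k,3)$. For $k\in\Lambda_\ell$ they are pure. For $t<\ell$, split $\Lambda_{t+1}$ into six copies of $\Lambda_t$, two for each type $1,2,3$. For $k\in\Lambda_t$, the own child of a given type has eleven parents: $k$ itself, the copy of $k$ in the first set of that type, and the nine expander neighbors of $k$ in the second set of that type. The other $J-3K\ge J/2$ observed variables are fair coins.

Ordering the groups from $\Lambda_\ell$ to $\Lambda_0$ shows that the graph is triply triangular. Its reach is at most $K\le r$. Each latent variable has at most $12$ children. The only common parent of $(k,1)$ and $(k,2)$ is $k$, so no child set contains another, which is the subset condition.

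\medskip
\noindent\textbf{The parameters.}
A latent variable shares a child with at most $120$ others. Color the latent variables with $121$ colors so that variables with a common child have different colors. Assign to the colors fixed numbers $p\in(1/3,1/2)$ whose odds $p/(1-p)$ have distinct products over distinct sets of colors. Let the $A_k$ be independent Bernoulli variables with these means $p_k$. For every own child $j$ put
\[
f_j(a)=\tfrac12+\kappa\chi_j(a),\qquad\chi_j(a)=\prod_{k\in\con(j)}(a_k-p_k),\qquad\kappa=\frac1{2e\cdot121^2}.
\]
By the choice of the odds, $\chi_j$ takes distinct values on distinct parent configurations. Only finitely many tables can occur, so \eqref{eq-sep} holds with an absolute constant $\eta_0\le\kappa$.

This defines $M_0$. Fix $u\in\Lambda_0$ and let $\phi(a)=\kappa(a_u-p_u)$. The models $M_j$ of Lemma \ref{lem-sample}(b) lie in $\mathcal N(r,1/3,\eta_0)$ and have degrees at most $12$. It remains to show that $\Y$ carries exponentially little information about $A_u$ under $M_0$.

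\medskip
\noindent\textbf{Stopping sets are large.}
Call a set $S$ of own children a \emph{stopping set} if $u$ has a child in $S$ and no other latent variable has exactly one child in $S$. Let $s_t$ be the number of members of $S$ that are own children of $\Lambda_t$. In $M_0$ the only children of $u$ are its own, so $s_0\ge1$.

Suppose that a variable in $\Lambda_{t+1}$ is a parent of exactly one of these $s_t$ members. Then one of its own children must lie in $S$. A type with $s$ of the $s_t$ members produces $s$ such variables in its first set. If $s\le\lambda m_t$, it produces at least $5s$ more in its second set. Therefore $s_{t+1}\ge\min(6s_t,\lambda m_t)$, that is,
\[
\frac{s_{t+1}}{m_{t+1}}\ge\min\Big(\frac{s_t}{m_t},\frac\lambda6\Big).
\]
So every stopping set has at least $q=\lceil c_1K\rceil$ members, where $c_1=\frac56\min(1/m_0,\lambda/6)$.

\medskip
\noindent\textbf{The information bound.}
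Generate the data as follows. Declare each own child \emph{active} with probability $2\kappa$, independently of everything else. An active child equals one with probability $(1+\chi_j(\A))/2$, and an inactive child is a fair coin. Given the active set $R$, the quantity $\ME[(A_u-p_u)\mathbf 1(\Y=y)\mid R]$ is a linear combination of the numbers
\[
\ME\Big[(A_u-p_u)\prod_{j\in S}\chi_j(\A)\Big],\qquad S\subseteq R .
\]
By independence, such a number is zero unless $S$ is a stopping set. Hence $\ME(A_u-p_u\mid\Y,R)=0$ unless $R$ contains a stopping set.

Call two own children adjacent if they share a parent. This relation has degree at most $121$. In a stopping set, the connected component that contains the children of $u$ is again a stopping set. So if $R$ contains a stopping set, it contains a connected set of size $q$ that includes one of the three children of $u$. Each such set is traversed by a walk of length $2(q-1)$ from that child, so there are at most $3\cdot121^{2(q-1)}\le121^{2q}$ of them. Each is active with probability $(2\kappa)^q$. By Jensen's inequality,
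\[
4\,\ME[\ME(\phi(\A)\mid\Y)^2]\le4\kappa^2\,\MP(R\text{ contains a stopping set})\le4\kappa^2e^{-q}\le\tfrac15e^{-c_1r/7}.
\]
Lemma \ref{lem-sample}(b) completes the proof, with $c=c_1/7$ and $r_0=\max(m_0,6)$. \qed

\section{Proofs of Supporting Results}

\subsection{Proof of Lemma \ref{lem-factor}}

Conditional independence gives
\begin{align*}
\mt_{S,R}&=\MP(\Y_S\mid\A_{\con(S)})\,\MP(\A_{\con(S)},\Y_R)
=\MP(\Y_S\mid\A_L)\diag(\MP(\A_L))\,\MP(\Y_R\mid\A_L)^\top,\\
\MP(\Y_S\mid\A_L)&=\big(\MP(\Y_{S_1}\mid\A_{L_1})\otimes I\big)Z,
\end{align*}
up to the order of rows and columns. Now use \eqref{eq-energy} and the inequality $\sigma_q(BX)\ge\sigma_{\min}(B)\sigma_q(X)$. \qed

\subsection{Proof of Lemma \ref{lem-stable}}

(a) Let $L=\con(\{i,j\})$ and $F=\MP(\Y_{\{i,j\}}\mid\A_L)$. We first show that $\sigma_{H+1}(F)\le\eps$. If $|L|\le1$, then $F$ has at most $H$ columns and there is nothing to prove. Otherwise $i$ and $j$ are not two pure children of one latent variable. So each $k\in L$ has a pure child outside $\{i,j\}$ with $\sigma_H\ge\gamma$. Let $R$ consist of one such child for each $k\in L$, and apply Lemma \ref{lem-factor}(a) with $|L|\le2d$.

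Next we choose $P$ and $Q$. We have $\mt_{\{i\},\{j\}}=\ME[\theta_i(\A)\theta_j(\A)^\top]$. Let $U$ and $W$ hold its first $H$ left and right singular vectors. For independent copies $\A^h$ of $\A$, $h\in\mh$, let $P$ and $Q$ have columns $p_h=\theta_i(\A^h)$ and $q_h=\theta_j(\A^h)$. The Cauchy--Binet formula gives
\[
(\delta\gamma^2/4)^H\le\det(U^\top\mt_{\{i\},\{j\}}W)=\frac1{H!}\,\ME[\det(U^\top P)\det(W^\top Q)].
\]
Fix an outcome for which the product of determinants is at least $(\delta\gamma^2/4)^H$. Each determinant has absolute value at most one, and $\sigma_1(P),\sigma_1(Q)\le\sqrt H$. Hence $\sigma_H(P),\sigma_H(Q)\ge b\ge\rho$.

Now fix $a$ and write $x=\theta_i(a)$, $y=\theta_j(a)$. Either $xy^\top$ equals one of the $p_hq_h^\top$, or these $H+1$ matrices are distinct columns of $F$. In both cases there is a unit vector $(t_*,t)\in\mathbb R\times\mathbb R^H$ with
\[
\|t_*xy^\top-P\diag(t)Q^\top\|\le\eps .
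\]
Then $b^2\|t\|\le|t_*|+\eps$. Since $|t_*|+\|t\|\ge1$ and $\eps\le b^2/2$, we get $|t_*|\ge b^2/4$. Dividing by $t_*$ gives
\[
xy^\top=P\diag(\mu)Q^\top+E,\qquad\|E\|\le4\eps/b^2 .
\]
Multiply by the pseudo-inverses of $P$ and $Q^\top$. This shows that $\diag(\mu)$ is within $4\eps/b^4$ of a matrix of rank at most one. So all entries of $\mu$ but one, say $\mu_h$, have absolute value at most $4\eps/b^4$. Summing all entries in the last display gives $|1-\sum_{h'}\mu_{h'}|\le4V\eps/b^2$. Together these bounds give
\[
\|xy^\top-p_hq_h^\top\|\le\frac{4\eps}{b^4}\{1+V+2(H-1)\}\le\frac{12V\eps}{b^4}.
\]
Taking row and column sums, both $\|x-p_h\|$ and $\|y-q_h\|$ are at most $12V^{3/2}\eps/b^4\le\eps'$.

Put $g(a)=h$. Distinct columns of $P$, and of $Q$, are at least $\sqrt2\rho$ apart, while $\eps'\le\rho^2$. So $g(a)$ is determined by $\theta_i(a)$ alone, and also by $\theta_j(a)$ alone. Hence $g$ depends only on the coordinates in $\con(i)\cap\con(j)$. It is surjective because $g(\A^h)=h$.

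(b) Suppose that $g$ depends only on $a_k$. Being surjective, it is a relabeling of $a_k$. Changing any other coordinate moves $\theta_i$ and $\theta_j$ by at most $2\eps'<\eta$. Assumption \ref{as-edge} then gives $\con(i)=\con(j)=\{k\}$. Each table has $H$ columns, which must be those of $P$ or $Q$.

Otherwise $|\con(i)|\ge2$. Among any $H+1$ columns of the table of $Y_i$, two are within $2\eps'<\eta$ of each other. So this table is monotone by Assumption \ref{as-table}. Let $a\le a'$ with $g(a)=h\ne h'=g(a')$, and put $\Delta=\theta_i(a')-\theta_i(a)$. Then $\|\Delta\|\ge\sqrt2\rho-2\rho^2\ge\rho$. The tail sums of $\Delta$ are nonnegative, and each entry of $\Delta$ is a difference of two consecutive tail sums. Hence
\[
\sum_v v\Delta_v=\sum_{v\ge1}\sum_{w\ge v}\Delta_w\ge\frac12\sum_v|\Delta_v|\ge\frac\rho2 .
\]
The mean of the distribution $p_{h'}$ therefore exceeds that of $p_h$ by at least $\rho/2-2V^2\rho^2>0$. Relabeling the columns in order of increasing mean makes $g$ nondecreasing. \qed

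\subsection{Proof of Lemma \ref{lem-count}}

The matrix $\mt_D$ is the expectation of a tensor product of $2m$ probability vectors. Replace them one at a time by the approximating columns from Lemma \ref{lem-stable}(a). All these vectors have norm at most one, so the total change is at most $2m\eps'$. The result is
\[
\Big(\bigotimes_{s=1}^mP_s\Big)\diag\big(\MP(g_1(\A),\ldots,g_m(\A))\big)\Big(\bigotimes_{s=1}^mQ_s\Big)^\top .
\]
The $H^m$ singular values of each outer factor lie in $[\rho^m,H^{m/2}]$, which gives both bounds. \qed

\subsection{Proof of Lemma \ref{lem-rigid}}

Call $(z,h)$ \emph{heavy} if $\MP(g(\A)=z,A_k=h)\ge(\delta/H)^{d+1}p$. For each $z$, the most likely $h$ gives probability at least $p/H$, so it is heavy. Suppose, for a contradiction, that there are only $H^m$ heavy pairs. Then each $z$ has a unique heavy partner $F(z)$, and the set
\[
E_z=\{a:g(a)=z,\ a_k=F(z)\}
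\]
has probability at least $p/H$. Write $g_i^-(h)$ for the value of $g_i$ when $a_k=h$ and all other coordinates are $0$. Define $g_i^+(h)$ in the same way, with all other coordinates equal to $H-1$.

We claim that for all $z$, $i$ and $h$ there is $z'\in\mh^m$ with
\begin{equation}\label{eq-move}
F(z')=h,\qquad z'_i=g_i^-(h),\qquad\text{and}\quad z'\le z\ \text{ if }h\le F(z).
\end{equation}
Let $L$ consist of $k$ and the coordinates on which $g_i$ depends, so $|L|\le d+1$. In every $a\in E_z$, set $a_k=h$ and set the other coordinates in $L$ to zero. By \eqref{eq-energy}, the resulting set $E'$ has probability at least $\delta^{d+1}p/H$. The map $g$ takes at most $H^d$ values, so some value $z'$ taken on $E'$ makes $(z',h)$ heavy. Clearly $z'_i=g_i^-(h)$. If $h\le F(z)$, no coordinate was raised, so $z'\le z$ by monotonicity. This proves the claim.

By \eqref{eq-move}, $F$ takes every value in $\mh$. Let $z$ be a minimal element of $\{z:F(z)\ge1\}$. Taking $h=0$ in \eqref{eq-move} gives a point strictly below $z$, so $z_i\ge1$ for some $i$. Take this $i$ and $h=1$. We obtain $z'\le z$ with $F(z')=1$, and minimality forces $z'=z$. Thus $g_i^-(1)=z_i\ge1$. By monotonicity,
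\[
g_i(a)=0\quad\Longrightarrow\quad a_k=0 .
\]
The hypotheses are unchanged if the order of $\mh$ is reversed in all inputs and outputs. So there is also an index $i'$ for which $g_{i'}(a)=H-1$ implies $a_k=H-1$. If $i\ne i'$, the surjectivity of $g$ would give an $a$ with $g_i(a)=0$ and $g_{i'}(a)=H-1$, which is impossible. Hence $i=i'$.

Let $z^*$ have $i$th entry $H-1$ and all other entries zero. Then $F(z^*)=H-1$. Apply \eqref{eq-move} to $z^*$ and $i$. For every $h$, it shows that $F$ equals $h$ at the vector whose $i$th entry is $g_i^-(h)$ and whose other entries are zero. So $g_i^-:\mh\to\mh$ is injective. It is also nondecreasing, so $g_i^-(h)=h$. Reversing the order gives $g_i^+(h)=h$. Finally, $g_i^-(a_k)\le g_i(a)\le g_i^+(a_k)$ shows that $g_i(a)=a_k$ for all $a$, contrary to the hypothesis. \qed

\subsection{Proof of Lemma \ref{lem-sample}}

(a) For one marginal, the Euclidean error of the empirical frequencies has mean at most $n^{-1/2}$. Changing one observation changes this error by at most $\sqrt2/n$. By McDiarmid's inequality, the error exceeds $(1+\sqrt x)/\sqrt n$ with probability at most $e^{-x}$. There are at most $J^q$ marginals. Take $x=q\log J+\log(1/\alpha)\ge1$ and use a union bound.

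(b) Let $\MP_0$ and $\MP_j$ be the distributions of $\Y$ under $M_0$ and $M_j$. Their likelihood ratio is $1\pm2\,\ME(\phi(\A)\mid\Y_{-j})$, with the sign determined by $Y_j$. So $\mathrm{KL}(\MP_j\|\MP_0)\le\chi^2(\MP_j\|\MP_0)\le s$. The models $M_j$ have distinct graphs. By Fano's inequality, the largest error probability is at least
\[
1-\frac{ns+\log2}{\log(J/2)}\ge\frac12,
\]
because $\log(J/2)\ge\frac45\log J$ and $\log(J/2)\ge4\log2$. \qed

\subsection{Proof of Corollary \ref{cor-id}}

The model satisfies all four assumptions with $d=K$ and sufficiently small constants. Let $g$ be a recoding. Lemma \ref{lem-stable} with $\eps=0$ shows that each component of $g$ is nondecreasing after its values are relabeled. The map $g$ takes all $H^K$ values, and $(g(\A),A_k)$ takes only $H^K$ values. By Lemma \ref{lem-rigid}, every coordinate $a_k$ is therefore a component of $g$. So the recoding is trivial, and Theorem \ref{thm-id} applies. \qed

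\subsection{Proof of Corollary \ref{cor-deep}}

Run Steps 1--3 and keep the pure child $Y_{i_k}$ of each $A^{(1)}_k$. Its table $P_k$ satisfies $\sigma_H(P_k)\ge\rho$. The kept variables are conditionally independent given $\A^{(2)}$, and the table of $Y_{i_k}$ given $\A^{(2)}$ is $P_k$ times that of $A_k^{(1)}$. Multiplication by $P_k$ preserves monotonicity, and it multiplies distances and singular values by a factor of at least $\rho$. So the kept variables and $\A^{(2)}$ form a model in $\mm(d,\delta,\rho\gamma,\rho\eta)$, with monotone tables, whose graph is the second graph of the hierarchy. Repeat this for all $\ell$ layers.

Every round succeeds on the single event that all unfoldings of $\Y$ of order at most $3d+1$ are estimated within the smallest of the $\ell$ thresholds $\tau$. The data-dependent choice of kept variables therefore causes no difficulty. This smallest threshold is $\eta$ times a constant depending on $V,H,d,\delta,\gamma,\ell$, and Lemma \ref{lem-sample}(a) gives the sample size. \qed

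\end{document}
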